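\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{sassum}{Standing Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\hu}{\hat u}
\newcommand{\hF}{\hat F}

\title{Integral Nash equilibrium seeking at the decay rate\\ of unknown stable agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibrium seeking for agents with unknown, finite-dimensional, exponentially input-to-state stable dynamics and a strongly monotone steady-state game. The agents share a clock, and each measures only its own cost. The dynamics and the costs have locally Lipschitz derivatives with polynomially growing constants. Let $\alpha$ be the decay rate of the dynamics linearized at the equilibrium. First, for every $\rho<\alpha$ and every bounded set of initial conditions, we tune a deterministic integral law with a fixed sampling period so that it converges at rate $\rho$. Small measurement errors with a known bound $\nu$ leave an error of order $\sqrt\nu$. Then we show that a randomized version needs no tuning, provided that the measurements are exact and the sampling frequency may grow polylogarithmically in time. From every initial condition, the states and the inputs converge almost surely to the exact equilibrium with exponent $\alpha$. Two examples show that this exponent is optimal in the worst case, and that no deterministic law converges exponentially on the whole class.
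\end{abstract}

\section{Introduction}

Extremum seeking optimizes the steady state of a dynamical system from measurements of a cost. Its classical analysis \citep{KW} makes the perturbation slow compared with the plant, and the adaptation slower still. Sampled-data schemes \citep{TP} obtain the same separation by waiting for the plant to settle. The proportional-integral scheme of \citet{GD} avoids it when the input acts directly on the derivative of the cost. These results give convergence to a neighborhood of the optimum. For a single decision maker, exact and fast convergence is known for static maps \citep{YDKa}, for known delay and diffusion dynamics \citep{YDKb}, and for a class of plants with directly actuated cost \citep{WGD}.

In a Nash equilibrium problem, several agents minimize their own costs, which depend on the decisions of the others. When the agents have dynamics and know their models and gradients, exponential convergence is possible; see \citet{Wen} for a recent result. With cost measurements only, convergence to a neighborhood was established by \citet{FKB} and \citet{LK}, and in fixed time for static agents by \citet{PKB}.

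Our starting point is Theorem~2 of \citet{KG19}. It concerns agents $\dot x_i=-x_i+B_iu_i$ in a strongly monotone game. Under persistence of excitation and a relative degree condition, it asserts that suitable gains steer the system to an $\mathcal O(D^2)$ neighborhood of the equilibrium, where $D$ is the perturbation amplitude. \citet{KG21} treat nonlinear agents and shared constraints, with practical convergence under time-scale separation. \citet{Zah} report local exponential convergence without steady-state oscillation, for diagonally dominant games, small gains and slow perturbations. We know of no result in this setting that reaches the rate of the agents themselves, or that gives exact exponential convergence without tuning.

The difficulty is that the gradient of a cost with respect to the full state need not vanish at a Nash equilibrium. At distance $\epsilon$ from an interior equilibrium, a probe of size $\epsilon$ changes the steady-state cost of the probing agent by $O(\epsilon^2)$. The transients change its measured cost by an amount of order $\epsilon$. Waiting for them takes a time of order $\ln(1/\epsilon)$ per measurement, which is too long for exponential convergence.

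\paragraph{Contribution.}
We consider nonlinear, possibly coupled, exponentially input-to-state stable agents with local input constraints and a common clock. Under the regularity and strong monotonicity assumptions of Section~2, and with no excitation or relative degree hypothesis, we prove the following.
\begin{itemize}
\item A tuned deterministic law with a fixed sampling period attains, on bounded sets of initial conditions, any rate below the decay rate $\alpha$ of the linearized agents (Theorem~\ref{thm:det}).
\item With exact measurements and a slowly growing sampling frequency, one randomized law attains the exponent $\alpha$ globally and almost surely, on every system of the class (Theorem~\ref{thm:main}). It uses no information on the dynamics, their order, the costs or the number of agents. The exponent does not depend on the conditioning of the game or on the number of inputs.
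\item The exponent cannot be improved in the worst case, even for the linear agents of \citet{KG19}. Moreover, randomization is necessary for exponential convergence without tuning (Theorem~\ref{thm:lower}).
\end{itemize}

The design adapts several known ideas. Set-point changes use input shaping \citep{Smith,SS}, with a shaper built from extrapolated Euler steps as in projective integration \citep{GK}. Steady-state costs are predicted by fitting exponentials, in the tradition of Prony and \citet{Shanks}; for related uses of transients in optimization, see \citet{BI} and \citet{Metsch}. Random probing against arbitrary disturbances appears in \citet{Gran}, and convex hulls of repeated estimates as confidence sets in \citet{HulC}. Our first lower bound uses nested perturbations in the style of \citet{NY}.

\paragraph{Notation.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_j$ is the $j$-th unit vector. $\proj_S$ is the projection onto a closed convex set $S$, and $\sat_s$ is the projection onto the ball of radius $s$ centered at zero. For a collective vector $F$, we write $F_i$ for the block of agent $i$ and $F^j$ for the $j$-th scalar coordinate.

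\section{Problem setup}

The agents $i\in\mathcal I=\{1,\dots,N\}$ are described by
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y_i=h_i(x),
\end{equation}
where $x\in\R^n$ and $u=(u_1,\dots,u_N)\in\R^m$. Agent $i$ chooses $u_i\in\R^{m_i}$ and measures $y_i\in\R$.

\begin{sassum}[Regularity]
The maps $f$ and $h_i$ are continuously differentiable. Their Jacobians are Lipschitz continuous on the ball of radius $R$, with a constant that grows at most polynomially in $R$.
\end{sassum}

\begin{sassum}[Stability]
There are a map $\pi:\R^m\to\R^n$ and constants $M\ge1$, $\lambda>0$ such that, for all $v\in\R^m$ and all piecewise constant inputs, the solutions of \eqref{eq:sys} exist for $t\ge0$ and satisfy
\begin{equation}\label{eq:iss}
\|x(t)-\pi(v)\|\le Me^{-\lambda t}\|x(0)-\pi(v)\|+M\sup_{0\le t'\le t}\|u(t')-v\|.
\end{equation}
\end{sassum}

It follows that $f(\pi(v),v)=0$ and that $\pi$ is $M$-Lipschitz. Differentiating the flow at $\pi(v)$ shows that $A(v):=\partial_xf(\pi(v),v)$ satisfies $\|e^{A(v)t}\|\le Me^{-\lambda t}$. Hence $\|A(v)^{-1}\|\le M/\lambda$, and the implicit function theorem gives $\pi'(v)=-A(v)^{-1}\partial_uf(\pi(v),v)$.

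Each agent wants to minimize its steady-state cost $J_i:=h_i\circ\pi$ over a nonempty closed convex set $\Omega_i\subseteq\R^{m_i}$. Let $\Omega:=\prod_i\Omega_i$.

\begin{definition}[Nash equilibrium]
A point $u^*\in\Omega$ is a Nash equilibrium if $J_i(u^*)\le J_i(u_i,u^*_{-i})$ for all $i\in\mathcal I$ and $u_i\in\Omega_i$.
\end{definition}

\begin{sassum}[Strong monotonicity]
For some $\mu>0$, the pseudo-gradient $F:=(\nabla_{u_i}J_i)_{i\in\mathcal I}$ satisfies $(F(u)-F(v))^\top(u-v)\ge\mu\|u-v\|^2$ for all $u,v\in\Omega$.
\end{sassum}

Each $J_i$ is then convex in $u_i$ on $\Omega$. The Nash equilibria are therefore the points $u^*\in\Omega$ with $F(u^*)^\top(v-u^*)\ge0$ for all $v\in\Omega$. For a continuous strongly monotone map on a nonempty closed convex set, there is exactly one such point \citep[Theorem~2.3.3]{FP}. We set
\[
x^*:=\pi(u^*),\qquad \alpha:=-\max\{\operatorname{Re}z: z\text{ is an eigenvalue of }A(u^*)\}\ge\lambda .
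\]
Thus $\alpha$ is the exponent that the agents could guarantee by applying $u\equiv u^*$, if they knew it.

\begin{remark}
The system of \citet{KG19} is the case $f(x,u)=-x+Bu$, $\Omega=\R^m$, with $\alpha=1$. Their regularity assumption mentions only $\nabla_{x_i}h_i$, but the proof of their Theorem~2 uses Lipschitz continuity of all the partial gradients, as we do. Their relative degree condition asks that $B_i^\top\nabla_{x_i}h_i(x)\neq0$ for all $x\ne x^*$. For $N\ge2$ it always fails: strong monotonicity makes $B$ injective, and the expression vanishes at $x=Bu$ whenever $u_i$ is the best response to some $u_{-i}\ne u^*_{-i}$.
\end{remark}

\section{Integral Nash equilibrium seeking control}

We present two laws with a common structure. In both, agent $i$ keeps an estimate $\hu_i\in\Omega_i$. The agents share a clock, and each knows the indices $j\in\{1,\dots,m\}$ of its own input coordinates. These indices play the role of distinct perturbation frequencies. No messages are exchanged.

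\subsection{Moves, readings and rounds}

Fix any $D>0$, the largest admissible perturbation. All other parameters are functions of an integer \emph{level} $p\ge1$:
\begin{equation}\label{eq:par}
\begin{gathered}
R=\lceil\ln(p+1)\rceil,\qquad \tau=p^{-5},\qquad d=\lceil\sqrt p\,\rceil,\qquad \kappa=p^{-1/4}/\tau,\\
K=(2R/\tau)^{3R},\qquad \eta=\exp(-p^{1/5}),\qquad \Gamma=(2\kappa-1)^d,\qquad s=c_D2^{-p/4}.
\end{gathered}
\end{equation}
Here $\tau$ is the sampling period, and $c_D:=D/\sup_p(\Gamma2^{-p/4})>0$. We also set $\Omega_i^p:=\{w\in\Omega_i:\|w-\hu_i(0)\|\le R\}$ and $\Omega^p:=\prod_i\Omega_i^p$.

\paragraph{Moves.}
Define weights by $(1-\kappa+\kappa z)^d=\sum_{k=0}^dw_kz^{d-k}$, so that $\sum w_k=1$ and $\sum|w_k|=\Gamma$. A \emph{move by $\Delta$} takes the input from a set-point $v$ to $v+\Delta$ in time $d\tau$. It adds $w_k\Delta$ to the input at time $k\tau$ after its start, for $k=0,\dots,d$. We will see that it imitates a long wait: it adds a transient of size at most $\eta\|\Delta\|$.

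\paragraph{Readings.}
Let $\mathcal Z$ be the set of real sequences $(\zeta_0,\dots,\zeta_{3R})$ that satisfy some linear recurrence of order $R$ whose monic real characteristic polynomial has all its roots in $|z|\le1-\tau/R$. In a \emph{reading}, all inputs are held for time $3R\tau$. The agent collects samples $Y_0,\dots,Y_{3R}$ of its cost and computes
\begin{equation}\label{eq:fit}
r=\min_{c\in\R,\ \zeta\in\mathcal Z}\ \max_k|Y_k-c-\zeta_k|,
\end{equation}
together with the smallest minimizing $c$. The number $c$ predicts the steady-state cost. The fit removes the first-order transient, although the modes are unknown.

\paragraph{Rounds.}
A \emph{round} starts at the set-point $\hu$ and has three steps.
\begin{enumerate}
\item All agents take a reading. Agent $i$ obtains the value $c_i^0$.
\item There are $p$ slots, each consisting of $q$ probes. In slot $j$, only the owner $i$ of coordinate $j$ acts. A \emph{probe of size $b\neq0$} is a move by $be_j$, a reading $(c,r)$, and a move by $-be_j$. It returns the interval
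\begin{equation}\label{eq:int}
\Big[\frac{c-c_i^0}{b}-\frac{Kr}{|b|},\ \frac{c-c_i^0}{b}+\frac{Kr}{|b|}\Big].
\end{equation}
From these intervals the agent forms an estimate $\hF^j$ of $F^j(\hu)$. Slots with $j>m$ are idle, and $\hF^j:=0$ for $j>p$.
\item All agents move simultaneously, according to the integral law
\begin{equation}\label{eq:law}
\Delta_i=\sat_s\big(\proj_{\Omega_i^p}(\hu_i-\gamma\hF_i)-\hu_i\big),\qquad \hu_i^+=\hu_i+\Delta_i .
\end{equation}
\end{enumerate}
The gain is $\gamma=2^{-p/2}$ in the first $\lceil2^{3p/4}\rceil$ rounds of a level, called \emph{slow}, and $\gamma=1/p$ in the later ones, called \emph{fast}. We use $q\le6p^2$, so the duration $T$ of a round satisfies $\tau\le T=O(p^{-3/2})$.

All probes will have $|b|\le s$. Consequently $\|u_i(t)-\hu_i(t)\|\le\Gamma s\le D$ at all times. The estimate stays in $\Omega_i$, while the applied input may leave $\Omega_i$ by at most $D$.

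\subsection{Tuned case}

Suppose that each sample has an error of magnitude at most a known $\nu\ge0$. Fix a level $p$ and a rate $\rho>0$, and let $\bar a:=\sqrt\eta\,s$. The agents hold $u=\hu(0)$ for time $p^2$ and then run rounds at level $p$ forever. Each slot has a single probe ($q=1$), of size
\begin{equation}\label{eq:amp}
a=\max\{\bar ae^{-\rho t_{\rm f}},\sqrt\nu\},
\end{equation}
where $t_{\rm f}$ is the time spent in earlier fast rounds. The estimate $\hF^j$ is the midpoint of \eqref{eq:int}.

\begin{theorem}[Tuned convergence]\label{thm:det}
Let the Standing Assumptions hold. Let $D>0$ and $\rho\in(0,\alpha)$, and let $\mathcal K\subset\R^n\times\Omega$ be bounded. There is $p^*$ such that, for every $p\ge p^*$, there is $\bar c$ with the following property. For all $\nu\in[0,\bar a^2]$, all measurement errors bounded by $\nu$ and all $(x(0),\hu(0))\in\mathcal K$, the system \eqref{eq:sys} under the law \eqref{eq:law}--\eqref{eq:amp} satisfies
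\[
\|x(t)-x^*\|+\|u(t)-u^*\|\le\bar c\,(e^{-\rho t}+\sqrt\nu)\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

\subsection{Tuning-free case}

Now the measurements are exact, but $p^*$ and $\alpha$ are unknown. The agents run the levels $p=1,2,\dots$ in turn, with $\lceil2^p/T\rceil$ rounds at level $p$. The sampling frequency at time $t$ is thus $O(\ln^5t)$.

Each agent must find a probe size that matches the current transient, which it cannot measure. It does so with random signs. Each slot is divided into stages $\ell=0,\dots,3p-1$. Stage $\ell$ has $2p$ probes of size $\pm a_\ell$, with independent fair signs, so $q=6p^2$. Let $H_\ell$ be the convex hull of the intervals \eqref{eq:int} of that stage, and let $W_\ell$ be its length. The sizes are
\begin{equation}\label{eq:search}
a_0=s\exp(-4^p),\qquad a_{\ell+1}=\proj_{[a_0,s]}\sqrt{a_\ell W_\ell/K}.
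\end{equation}
The estimate $\hF^j$ is the midpoint of the first shortest $H_\ell$. The random signs make every $H_\ell$ come close to $F^j(\hu)$ with high probability, even if the probe is much smaller than the transient. The recursion \eqref{eq:search} makes at least one $H_\ell$ short.

The following is our main result.

\begin{theorem}[Tuning-free convergence at the decay rate of the agents]\label{thm:main}
Let the Standing Assumptions hold and let the measurements be exact. For every $D>0$, $x(0)\in\R^n$ and $\hu(0)\in\Omega$, the system \eqref{eq:sys} under the law \eqref{eq:law}, \eqref{eq:search} satisfies, with probability one,
\[
\limsup_{t\to\infty}\frac1t\ln\big(\|x(t)-x^*\|+\|u(t)-u^*\|\big)\le-\alpha .
\]
In particular, for agents $\dot x_i=-x_i+B_iu_i$ the error is at most $e^{-t+o(t)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The schedule \eqref{eq:par} is chosen to keep the proofs short. The level $p^*$ and the term $o(t)$ can be extremely large, and we make no claim about practical transient performance.

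\section{Two limiting examples}

In this section a controller is any causal measurable rule that maps the history of the cost, and possibly a random seed, to a locally bounded input. We require only that the closed loop has a unique solution. One agent with $\Omega=\R$ suffices, since decoupled agents can always be added. Consider
\begin{align}
&\dot x_1=-x_1+u,\quad\dot x_2=-x_2, &&x(0)=(0,1),\label{eq:ex1}\\
&\dot x_1=-x_1+x_2,\quad\dot x_2=-x_2+u,\quad\dot x_3=-bx_3, &&x(0)=(0,0,1),\label{eq:ex2}
\end{align}
where $b>0$. The system \eqref{eq:ex1} belongs to the class of \citet{KG19} and has $\alpha=1$. Its second state obviously cannot converge faster than $e^{-t}$. The next result shows that the same limit applies to the input.

\begin{theorem}[Optimality]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For every controller, possibly randomized and designed for \eqref{eq:ex1}, there is a cost satisfying the Standing Assumptions for which $\limsup_{t\to\infty}e^t|u(t)-u^*|>0$ almost surely.
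\item[(ii)] For every deterministic controller, there are $b>0$ and a cost for \eqref{eq:ex2}, satisfying the Standing Assumptions, for which $u(t)$ does not converge exponentially to $u^*$ at any rate.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (i) is a worst-case statement, and it does not exclude faster convergence on particular systems. Part (ii) shows that a deterministic law needs some prior information, such as the tuning in Theorem~\ref{thm:det}.

\section{Conclusion}

Under the Standing Assumptions, synchronized agents that measure only their own costs can reach the Nash equilibrium with the exponent that they could guarantee by applying it from the start. With exact measurements, private random signs and a slowly growing sampling frequency, no tuning is needed. Useful transient bounds, asynchronous agents and shared constraints are not addressed here.

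\appendix

\section{Preliminary estimates}\label{app:pre}

An \emph{operation} is a move or a reading; idle periods count as moves by zero. A \emph{node} is an instant at which an operation starts or ends. At a node the input equals a set-point $v$, and we call $\xi:=x-\pi(v)$ the \emph{deviation}. The node is \emph{regular} if $\operatorname{dist}(v,\Omega^p)\le1$ and $\|\xi\|\le2^{-p/5}$. Every move has $\|\Delta\|\le\sqrt Ns$.

The letter $C$ denotes quantities bounded by a polynomial in $R$, which may change from line to line. The polynomial may depend on the system, on $D$, on a bound for the initial condition and on the rate $\beta$ below. On balls of radius $O(R)$, the maps $f$, $h_i$, $\pi$, $J_i$ and their Jacobians are bounded by $C$ and are $C$-Lipschitz.

All statements are for sufficiently large $p$. In particular $p\ge m$, $R\ge n$ and $u^*\in\Omega^p$. We repeatedly use
\begin{equation}\label{eq:order}
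C\ll p\ll K\ll1/\eta\ll\Gamma\ll2^p,
\end{equation}
where $a\ll b$ means $\ln a=o(\ln b)$. Indeed, the logarithms of these quantities have orders at most $\ln\ln p$ for the first, and exactly $\ln p$, $\ln^2p$, $p^{1/5}$, $\sqrt p\ln p$ and $p$ for the others.

Let $P(v):=\int_0^\infty e^{A(v)^\top t}e^{A(v)t}dt$ and $\|\xi\|_v^2:=\xi^\top P(v)\xi$. Then
\begin{equation}\label{eq:P}
A(v)^\top P(v)+P(v)A(v)=-I,\qquad C^{-1}I\preceq P(v)\preceq\frac{M^2}{2\lambda}I .
\end{equation}
Subtracting the Lyapunov equations at two points shows that $P$ is $C$-Lipschitz.

\begin{lemma}[Moves]\label{lem:move}
Let $\xi^\Delta$ be the deviation after a move by $\Delta$ from a regular node $(v,\xi)$. Then $\|\xi^\Delta-\xi^0\|\le\eta\|\Delta\|$.
\end{lemma}
\begin{proof}
Write $A=A(v)$, $P=P(v)$, $E=e^{A\tau}$ and $\theta=\kappa\tau=p^{-1/4}$. The matrix $G:=I+\kappa(E-I)$ equals $I+\theta A+O(C\theta\tau)$. By \eqref{eq:P},
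\[
G^\top PG=P-\theta I+O(C\theta^2)\preceq(1-\theta\lambda/M^2)P .
\]
Since $\theta d\ge p^{1/4}$, we obtain $\|G^d\|\le C\exp(-\lambda p^{1/4}/(2M^2))$.

Let $z$ be the difference between the state during the move and the state under the constant input $v$. We have $\|u-v\|\le\Gamma\|\Delta\|\le2^{-p/5}$. By \eqref{eq:iss}, both states stay within $C2^{-p/5}$ of $\pi(v)$. Since $Cd\tau\to0$, Gronwall's inequality gives $\|z\|\le\Gamma\|\Delta\|$. Hence
\[
\dot z=Az-A\pi'(v)(u-v)+O(C2^{-p/5}\Gamma\|\Delta\|),\qquad z(0)=0 .
\]
In the linear part, the step $w_k\Delta$ contributes $(I-E^{d-k})\pi'(v)w_k\Delta$ to $z(d\tau)$. These contributions sum to $(I-G^d)\pi'(v)\Delta$. Subtracting $\pi(v+\Delta)-\pi(v)=\pi'(v)\Delta+O(C\|\Delta\|^2)$ gives
\[
\|\xi^\Delta-\xi^0\|\le C\big(\|G^d\|+\Gamma2^{-p/5}\big)\|\Delta\|\le\eta\|\Delta\|.\qedhere
\]
\end{proof}

\begin{lemma}[Deviations]\label{lem:dev}
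Let an operation of duration $\tau'$ lead from a regular node $(v,\xi)$ to $(v^+,\xi^+)$, and let $\Delta=v^+-v$. Put $\beta_0:=\lambda/(2M^2)$.
\begin{enumerate}
\item[(a)] $\|\xi^+\|\le e^{C\tau'}\|\xi\|+\eta\|\Delta\|$.
\item[(b)] $\|\xi^+\|_{v^+}\le e^{-\beta_0\tau'}\|\xi\|_v+C\eta\|\Delta\|$.
\item[(c)] For each $\beta\in(0,\alpha)$ there are a norm $\|\cdot\|_*$ and a neighborhood of $u^*$, both independent of $p$, such that $\|\xi^+\|_*\le e^{-\beta\tau'}\|\xi\|_*+C\eta\|\Delta\|$ for $v$ in that neighborhood.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the constant input $v$ we have $\dot\xi=A(v)\xi+O(C\|\xi\|^2)$ and $\|\xi\|\le M2^{-p/5}$. This gives (a) for $\Delta=0$. By \eqref{eq:P} it also gives $\frac d{dt}\|\xi\|_v^2\le-\frac12\|\xi\|^2\le-2\beta_0\|\xi\|_v^2$, which is (b) for $\Delta=0$.

For (c), choose $\beta'\in(\beta,\alpha)$ and $P_*\succ0$ with $A(u^*)^\top P_*+P_*A(u^*)\preceq-2\beta'P_*$. Let $\|\xi\|_*^2=\xi^\top P_*\xi$. The margin $\beta'-\beta$ absorbs $A(v)-A(u^*)$ and the quadratic term.

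Lemma~\ref{lem:move} extends the three bounds to $\Delta\ne0$. In (b), replacing $\|\cdot\|_v$ by $\|\cdot\|_{v^+}$ adds at most $C\|\Delta\|\|\xi^+\|\le\eta\|\Delta\|$.
\end{proof}

Every operation lasts at least $\tau$. Iterating (b) over operations of one level that start at regular nodes, we get after an elapsed time $t'$
\begin{equation}\label{eq:sum}
\|\xi\|\le Ce^{-\beta_0t'}\|\xi_{\rm start}\|+C\eta s/\tau .
\end{equation}

\begin{lemma}[Readings]\label{lem:read}
Consider readings of agent $i$ that start at regular nodes.
\begin{enumerate}
\item[(a)] A reading from $(v,\xi)$ with measurement errors at most $\nu$ satisfies
\[
r\le C\|\xi\|^2+\nu,\qquad|c-J_i(v)|\le K(C\|\xi\|^2+2\nu).
\]
\item[(b)] Let agent $i$ own coordinate $j$, and let $\nu=0$. Suppose that two readings $(c^\pm,r^\pm)$ start from $(v\pm ae_j,\xi^\pm)$, with $\|\xi^\pm\|\le\delta$ and $\|\xi^+-\xi^-\|\le a\le s$. Then
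\[
|c^+-c^--2aF^j(v)|\le K(r^++r^-)+CKa(a+\delta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for all $c\in\R$ and $\zeta,\zeta',\zeta''\in\mathcal Z$,
\begin{equation}\label{eq:ann}
|c|\le K\max_k|c+\zeta_k+\zeta'_k+\zeta''_k| .
\end{equation}
Let $Q(z)=\sum_{k=0}^{3R}Q_kz^k$ be the product of the three characteristic polynomials. It annihilates each of the three sequences, so $\sum_kQ_k(c+\zeta_k+\zeta'_k+\zeta''_k)=Q(1)c$. The location of its roots gives $|Q(1)|\ge(\tau/R)^{3R}$ and $\sum|Q_k|\le2^{3R}$. This proves \eqref{eq:ann}.

The set $\mathcal Z$ is invariant under scalar multiplication. It is closed, because the admissible polynomials form a compact set. With \eqref{eq:ann}, this shows that the set of minimizers in \eqref{eq:fit} is nonempty and compact, at every level.

Let $\Phi_k(v,\xi)$ be the cost of agent $i$ at time $k\tau$ under the constant input $v$, starting from $\pi(v)+\xi$. Since $CR\tau\to0$, the variational equation and Gronwall's inequality show that $\nabla\Phi_k$ is $C$-Lipschitz on the convex set of regular pairs $(v,\xi)$, for $k\le3R$. Moreover,
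\[
\Phi_k(v,0)=J_i(v),\qquad\partial_\xi\Phi_k(v,0)\,\xi=\nabla h_i(\pi(v))^\top e^{A(v)k\tau}\xi .
\]
The last sequence belongs to $\mathcal Z$ by the Cayley--Hamilton theorem, because $R\ge n$ and $e^{-\lambda\tau}\le1-\tau/R$.

Thus $Y_k=J_i(v)+\zeta_k$ for some $\zeta\in\mathcal Z$, up to an error $C\|\xi\|^2+\nu$. This bounds $r$. Subtracting the optimal fit and applying \eqref{eq:ann} completes (a).

For (b), integrate $\nabla\Phi_k$ along the segment between the two nodes. The segment has length $O(a)$ and lies within $a+\delta$ of $(v,0)$. Therefore
\[
Y_k^+-Y_k^-=2aF^j(v)+\zeta_k+O(Ca(a+\delta))\qquad\text{for some }\zeta\in\mathcal Z .
\]
Substitute the two optimal fits and apply \eqref{eq:ann}.
\end{proof}

\begin{lemma}[Integral step]\label{lem:step}
Let $\epsilon:=\|\hu-u^*\|$ and suppose that $\|\hF-F(\hu)\|\le\Theta\le1$. Then $\tilde u:=\proj_{\Omega^p}(\hu-\gamma\hF)$ satisfies
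\begin{equation}\label{eq:contr}
\|\tilde u-u^*\|\le(1-\mu\gamma/2)\epsilon+\gamma\Theta .
\end{equation}
In a slow round the saturation in \eqref{eq:law} is inactive, so $\hu^+=\tilde u$. If the same $\Theta$ is valid in all slow rounds of a level, they end with $\epsilon\le C\exp(-\mu2^{p/4}/2)+2\Theta/\mu$.
\end{lemma}
\begin{proof}
We have $u^*=\proj_{\Omega^p}(u^*-\gamma F(u^*))$. Since $\gamma\le1/p$, the map $I-\gamma F$ is Lipschitz on $\Omega^p$ with constant $(1-2\mu\gamma+C\gamma^2)^{1/2}\le1-\mu\gamma/2$. This gives \eqref{eq:contr}. In a slow round, $\|\tilde u-\hu\|\le\gamma\|\hF\|\le C2^{-p/2}\le s$. The last claim follows by iterating \eqref{eq:contr} from $\epsilon\le C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Fix $\beta\in(\rho,\alpha)$ and the norm of Lemma~\ref{lem:dev}(c). All estimates are uniform over $\mathcal K$ and $\nu\le\bar a^2$.

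\paragraph{Slow rounds.}
After the initial hold, $\|\xi\|\le Ce^{-\lambda p^2}\le\eta s$. By \eqref{eq:sum} and induction, all later nodes are regular and satisfy
\begin{equation}\label{eq:small}
\|\xi\|\le C\eta s/\tau .
\end{equation}
Suppose that all readings of a round start with $\|\xi\|\le a$. Since $\nu\le a^2$, Lemma~\ref{lem:read}(a) and Taylor's formula give $|\hF^j-F^j(\hu)|\le CKa$. We may then take $\Theta=K^2a$.

By \eqref{eq:small}, this applies to the slow rounds, where $a=\bar a$. Lemma~\ref{lem:step} and \eqref{eq:order} show that the first fast round starts with
\begin{equation}\label{eq:inv}
\epsilon\le\eta^{-1/4}a,\qquad\|\xi\|_*\le\eta^{1/4}a .
\end{equation}

\paragraph{Fast rounds.}
Suppose that a fast round starts with \eqref{eq:inv}. Its probing set-points lie within $2\eta^{1/4}s$ of $u^*$, so Lemma~\ref{lem:dev}(c) applies. Before the final move, the deviations satisfy $\|\xi\|\le C(\eta^{1/4}+2p\eta)a\le a$. Hence $\Theta=K^2a$ is valid. Since $T=O(p^{-3/2})$, inequality \eqref{eq:contr} gives
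\[
\|\tilde u-u^*\|\le\Big(1-\frac\mu{4p}\Big)\eta^{-1/4}a\le e^{-\rho T}\eta^{-1/4}a .
\]
In particular $\|\tilde u-\hu\|\le2\eta^{-1/4}a\le s$, and the saturation is inactive. At the end of the round,
\[
\|\xi^+\|_*\le e^{-\beta T}\eta^{1/4}a+C\eta(2p+2\eta^{-1/4})a\le e^{-\rho T}\eta^{1/4}a ,
\]
because $e^{-\rho T}-e^{-\beta T}\ge(\beta-\rho)\tau/2$. The next probe size is at least $e^{-\rho T}a$. Thus \eqref{eq:inv} holds at the start of every fast round.

During such a round, $\|u-\hu\|\le2\Gamma\eta^{-1/4}a$. By \eqref{eq:iss}, the state and input errors are at most a $p$-dependent multiple of $a$. The time before the first fast round depends only on $p$, and the errors are uniformly bounded during it. The claim follows from \eqref{eq:amp}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

At level $p$, the time $t$ is of order $2^p$. We bound in turn the deviations, the gradient error, the estimate $\hu$ and a Lyapunov function.

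\paragraph{Deviations.}
This step holds uniformly over all sign sequences. Choose $T_0$ with $Me^{-\lambda T_0}\le1/2$, and let $X(t):=\|x(t)-\pi(\hu(t))\|$. The estimate moves by at most $\sqrt Ns$ per round, and rounds last at least $\tau$. On $[t-T_0,t]$, both $u$ and $\hu$ therefore stay within $O((\Gamma+1/\tau)s)=O(t^{-0.21})$ of $\hu(t)$. Applying \eqref{eq:iss} with $v=\hu(t)$ gives
\[
X(t)\le\tfrac12X(t-T_0)+O(t^{-0.21}),\qquad\text{hence}\qquad X(t)=O(t^{-0.21}).
\]
So all nodes of all sufficiently large levels are regular.

Now apply \eqref{eq:sum} to level $p-1$, which lasts at least $2^{p-1}$, and then to level $p$. Consecutive values of $\eta$, $s$ and $\tau$ have bounded ratios. We obtain $\|\xi\|\le C\eta s/\tau$ throughout level $p$. With $\xi$ the deviation at the start of a round, it follows that
\begin{equation}\label{eq:delta}
\delta:=\|\xi\|+a_0\le\sqrt\eta\,s .
\end{equation}

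\paragraph{Probe sizes.}
Fix a round. We claim that, for all signs, every probe size satisfies $a_\ell\le p\delta$, and every node before the final move has $\|\xi\|\le2\delta$.

We argue by induction over the stages of the round, noting that $a_0\le\delta$. The round has at most $12p^3$ probing moves. As long as their sizes are at most $p\delta$, Lemma~\ref{lem:dev}(a) gives
\[
\|\xi\|\le e^{CT}(\delta+12p^4\eta\delta)\le2\delta .
\]
By Lemma~\ref{lem:read}(a), every interval of stage $\ell$ then lies within $C(K\delta^2/a_\ell+a_\ell)$ of $F^j(\hu)$. Therefore
\[
a_\ell W_\ell/K\le C\delta^2+Ca_\ell^2/K\le p^2\delta^2 ,
\]
and $a_{\ell+1}\le p\delta$. This proves the claim, including for the unused value $a_{3p}$.

Since $p\delta\le s$, the upper bound in \eqref{eq:search} is inactive. Thus $W_\ell\le Ka_{\ell+1}^2/a_\ell$. With $L_\ell:=\ln(p\delta/a_\ell)\in[0,4^p]$, this reads
\[
W_\ell\le Kp\delta\exp(L_\ell-2L_{\ell+1}).
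\]
Suppose that $L_\ell-2L_{\ell+1}>1$ for all $\ell<3p$. Then $L_{\ell+1}+1<(L_\ell+1)/2$ for all these $\ell$. This gives $1\le L_{3p}+1<8^{-p}(4^p+1)<1$, a contradiction. Hence, in every slot $j\le m$,
\begin{equation}\label{eq:width}
\min_\ell W_\ell\le3Kp\delta .
\end{equation}

\paragraph{Gradient error.}
Condition on everything that precedes the sign of a probe of size $\pm a$. The two possible readings start from $(\hu\pm ae_j,\xi^\pm)$. We have $\|\xi^\pm\|\le2\delta$, and Lemma~\ref{lem:move} gives $\|\xi^+-\xi^-\|\le2\eta a\le a$. The right endpoints of the two possible intervals \eqref{eq:int} sum to
\[
\frac{c^+-c^-}{a}+\frac{K(r^++r^-)}{a}\ge2F^j(\hu)-CKp\delta ,
\]
by Lemma~\ref{lem:read}(b). Note that $c_i^0$ cancels. With conditional probability at least $1/2$, the right endpoint is therefore at least $F^j(\hu)-CKp\delta$. In the same way, with conditional probability at least $1/2$, the left endpoint is at most $F^j(\hu)+CKp\delta$.

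A stage has $2p$ probes, so
\[
\mathbb P\big(\operatorname{dist}(F^j(\hu),H_\ell)>CKp\delta\big)\le2\cdot4^{-p}.
\]
Level $p$ has at most $p^52^p$ rounds, each with $3pm$ active stages, and $\sum_p6mp^62^{-p}<\infty$. By the Borel--Cantelli lemma, almost surely only finitely many stages are exceptional. Together with \eqref{eq:width}, this shows that all sufficiently late rounds satisfy
\begin{equation}\label{eq:err}
\|\hF-F(\hu)\|\le CKp\delta\le K^2\delta .
\end{equation}
From now on we fix such a sign sequence.

\paragraph{Convergence of the estimate.}
By \eqref{eq:delta} and \eqref{eq:err}, Lemma~\ref{lem:step} applies with $\Theta=\eta^{1/3}s$. The slow rounds of each large level thus end with $\epsilon\le s/2$. If $\epsilon\le s/2$, then \eqref{eq:contr} gives $\|\tilde u-u^*\|\le s/2$, and so $\|\tilde u-\hu\|\le s$. The saturation is therefore inactive in the fast rounds too. By \eqref{eq:contr}, the bound $s/2$ of level $p$ also persists during the slow rounds of level $p+1$. Hence $\hu(t)\to u^*$.

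\paragraph{The Lyapunov function.}
Fix $\beta\in(0,\alpha)$. Lemma~\ref{lem:dev}(c) applies to all late operations. At the start of each round, define
\[
V:=\|\xi\|_*+\sqrt\eta\,\epsilon ,\qquad\text{so that}\qquad\delta\le CV+a_0 .
\]
The final move has $\|\Delta\|\le\epsilon+\epsilon^+$. From \eqref{eq:contr}, \eqref{eq:err} and Lemma~\ref{lem:dev}(c),
\begin{align*}
\epsilon^+&\le(1-\mu\gamma/2)\epsilon+K^2\delta,\\
\|\xi^+\|_*&\le e^{-\beta T}\|\xi\|_*+C\eta\,(12p^4\delta+2\epsilon+K^2\delta).
\end{align*}
Combining these with \eqref{eq:order}, we obtain
\[
V^+\le\big(\max\{e^{-\beta T},\,1-\mu\gamma/2\}+\eta^{1/3}\big)V+a_0 .
\]
This also holds across a change of level, since $\eta$ decreases.

In a fast round $\gamma=1/p$ and $T=o(1/p)$, so the factor of $V$ is $e^{-\beta T}+\eta^{1/3}=e^{-\beta T+o(T)}$. In a slow round we bound it by $1+\eta^{1/3}=e^{o(T)}$. Slow rounds occupy a time $O(t^{3/4})$ within $[0,t]$. The product $\Lambda(t)$ of these factors, from a fixed late round up to time $t$, is therefore $e^{-\beta t+o(t)}$.

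The sum of $a_0/\Lambda$ over all rounds is finite, because level $p$ contributes at most $\exp(-4^p+O(2^p))$. Iterating the recursion gives $V=O(\Lambda(t))$.

Finally, during a round we have $\|u-\hu\|\le\Gamma(p\delta+\|\Delta\|)$, and \eqref{eq:iss} gives $\|x-\pi(\hu)\|\le M(\delta+\sup\|u-\hu\|)$. The quantities $p$, $K$, $1/\eta$ and $\Gamma$ are all $e^{o(t)}$. Thus
\[
\|x(t)-x^*\|+\|u(t)-u^*\|\le e^{-\beta t+o(t)} .
\]
Since $\beta<\alpha$ was arbitrary, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (i).}
Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ on the closed ball of radius $1/2$, and supported in the open unit ball. Choose $\varsigma\in(0,1/4]$ so small that $\psi(x):=-\varsigma x_1\chi(x)$ satisfies $\|\nabla^2\psi\|\le1/2$. For signs $\omega_k\in\{-1,1\}$, put $\varrho_k=4^{-k}$, $v_0=0$ and $v_{k+1}=v_k+\varsigma\omega_k\varrho_k$, and define
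\[
h(x)=\tfrac12x_1^2+\sum_{k\ge0}\omega_k\varrho_k^2\,\psi\big((x-(v_k,0))/\varrho_k\big).
\]
The $k$-th term is affine on the ball of radius $\varrho_k/2$ around $(v_k,0)$, and this ball contains the supports of all later terms. So at each point at most one term of the series has a nonzero Hessian. The series of gradients converges uniformly, and its sum is $\frac12$-Lipschitz. The Standing Assumptions thus hold, with $\pi(u)=(u,0)$ and $\mu=1/2$.

The point $v_\infty:=\lim v_k$ satisfies $|v_\infty-v_k|\le\varrho_k/3$ for all $k$. Hence $F(v_\infty)=v_\infty-\sum_k\varsigma\omega_k\varrho_k=0$. Therefore $u^*=v_\infty$, and
\begin{equation}\label{eq:sep}
\omega_k(u^*-v_k)\ge\tfrac23\varsigma\varrho_k .
\end{equation}

Let the $\omega_k$ be independent fair signs, independent of the seed of the controller. Up to time $t_k:=k\ln4$ we have $x_2(t)=e^{-t}\ge\varrho_k$. The terms of index at least $k$ vanish along this part of the trajectory. So $u(t_k)$ and $v_k$ depend only on the seed and on $\omega_0,\dots,\omega_{k-1}$.

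Given these, the event $\omega_k(u(t_k)-v_k)\le0$ has probability at least $1/2$. It fails for $l$ consecutive indices with probability at most $2^{-l}$, so almost surely it occurs infinitely often. When it occurs, \eqref{eq:sep} gives $|u(t_k)-u^*|\ge\frac23\varsigma e^{-t_k}$. By Fubini's theorem, some fixed sequence $(\omega_k)$ has this property for almost every seed.

\paragraph{Part (ii).}
Run the controller on \eqref{eq:ex2} with the cost $x_1^2$, for which $u^*=0$. The resulting input does not depend on $b$. If it does not converge exponentially to zero, we are done.

Otherwise $u(t)=O(e^{-\rho t})$ for some $\rho\in(0,1)$. Then $x_1$, $\dot x_1$ and $\ddot x_1$ are $O(e^{-\rho t})$, the last almost everywhere. Take $b=\rho/2$ and, using this trajectory, define
\[
\phi(w)=x_1(-b^{-1}\ln w)\quad\text{for }0<w\le1,\qquad\phi(w)=0\quad\text{otherwise}.
\]
On $(0,1]$ we have $\phi=O(w^2)$, $\phi'=O(w)$ and, almost everywhere, $\phi''=O(1)$. Also $\phi(1)=\phi'(1)=0$, because $x_1(0)=\dot x_1(0)=0$. Thus $\phi'$ is globally Lipschitz.

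The cost
\[
h(x)=x_1^2-2x_1+2\phi(x_3)
\]
satisfies the Standing Assumptions. Its steady-state cost is $u^2-2u$, so $u^*=1$. Along the trajectory above, $\phi(x_3(t))=x_1(t)$, and hence $h(x(t))=x_1(t)^2$. The same trajectory therefore solves the closed loop with the cost $h$. By uniqueness, the input converges to $0\neq u^*$.\qed

\end{document}
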